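# Accuracy Limits of 3-D Relative Localization from Angles and Self-Displacements: Optimal Distance Ladders for Planned Maneuvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-robot angles carry no scale, so robots that measure only angles and self-displacements must take their scale from noisy odometry. Liang et al. (2026) give localizability conditions and estimators for this problem. In this paper we determine how far the accuracy can be improved.

One robot localizes a neighbor at distance $D$, assisted by its $n-2$ other neighbors. The robots follow a preplanned maneuver with steps of length at most $\delta$, up to a small fixed relative tolerance. Angle and displacement noises are independent and Gaussian, with standard deviations $\sigma$ and $\tau$ satisfying $\tau/D\le\sigma\le\tau/\delta\le1$. Given enough space and time, the best worst-case mean square error at one chosen instant, over all plans and estimators, is
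$$\sigma\tau D\left(\frac{\tau}{\sigma\delta}\right)^{\gamma},$$
up to factors depending only on $n$ and the tolerance. The exponent $\gamma$ is an explicit rational invariant of the sensing graph. Its smallest value is $2^{-(n-2)}$, attained exactly when the neighbors contain a Hamiltonian path starting at the target. Two tetrahedrally angle rigid topologies with equally many links can have exponents $2^{-(n-2)}$ and $\Theta(n^{-2})$. We also determine the cost of limited space and time.

## 1. Introduction

Relative localization allows a robot team to cooperate without external positioning. Angles are attractive measurements because they do not depend on the robots' coordinate frames. However, they are also invariant under dilation. All metric information must come from self-displacements, whose errors accumulate.

Existing results fall mainly into two classes, namely localizability results and accuracy results. Localizability results ask whether exact measurements determine the state. Trawny et al. (2010) treat two robots with distance or bearing measurements. De et al. (2026) give a closed-form estimator from bearings and odometry and identify degenerate motions. Liang et al. (2026) use interior angles and self-displacements on tetrahedrally angle rigid topologies. They obtain a linear algorithm and refine it by weighted total least squares (WTLS) and maximum a posteriori (MAP) estimation.

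Accuracy results quantify the effect of noise. For relative position measurements, Mourikis and Roumeliotis (2006) bound the covariance in terms of the measurement graph, and Barooah and Hespanha (2009) derive error scaling laws. Hidaka et al. (2005) optimize a formation by minimizing a steady-state covariance. In these works, the inter-robot measurements supply scale. O'Leary et al. (2026) optimize a Cramér–Rao bound over all short paths, for a single platform in a scalar map.

Three questions remain for the framework of Liang et al. The first is whether a better estimator or a longer record can remove the position error. The second is how the error must grow with distance, as it does in their simulations. The third is whether the choice of tetrahedra affects the attainable accuracy. To our knowledge, no matching bounds over both estimators and maneuvers have been available.

Motivated by these questions, we make three contributions. They concern planned maneuvers of one robot and its neighbors, under Assumptions 1–3 below.

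Firstly, we prove a lower bound for every plan and every estimator, biased or not (Theorem 1). It does not vanish as the record grows.

Secondly, we construct a plan and an estimator that attain the bound up to a constant factor, provided the tolerance is small and there is space and time to travel distances of order $D$ (Theorem 2). The team measures a long baseline by odometry and passes its scale down to successively shorter ones.

Thirdly, we characterize the topologies with the best exponent and show that tetrahedral angle rigidity does not determine it (Proposition 1).

Passing scale through overlapping ranges is the classical idea of the astronomical distance ladder (Rowan-Robinson, 1985). Our exponent is defined by a variant of the addition chains of Brauer (1939). Doubly exponential gains from a limited number of stages also occur in batched bandits (Perchet et al., 2016).

Section 2 formulates the problem. Section 3 gives the lower bound, Section 4 the matching construction, and Section 5 two extensions. Proofs are in the appendices.

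## 2. Preliminaries and problem formulation

### 2.1 Notations

Positions $p_i[k]\in\mathbb R^3$, $k=0,\dots,d$, are expressed in robot 1's local frame, with basis $e_1,e_2,e_3$ and $e_3$ vertical. Write
$$x_i=p_i-p_1,\qquad \Delta p_i[k]=p_i[k+1]-p_i[k].$$
The rotation by $\theta$ about $e_3$ is $R_z(\theta)$, and $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between two vectors. The average of $f_k$ over $k\in I$ is $\langle f_k\rangle_I$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

### 2.2 Angle and self-displacement measurements

Let $\mathcal G$ be an undirected sensing graph on $\{1,\dots,n\}$, $n\ge2$. At every instant, robot $i$ measures
$$\alpha_{jim}=\angle(p_j-p_i,\,p_m-p_i),\qquad \alpha_{jiZ}=\angle(p_j-p_i,\,e_3)$$
for all of its neighbors $j,m$. Its frame has an unknown constant yaw $\theta_i$, with $\theta_1=0$.

**Assumption 1.** Robot 1 is adjacent to all other robots. The graph $\mathcal H$ induced on $\{2,\dots,n\}$ is arbitrary.

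**Assumption 2.** The measurements are
$$\tilde\alpha[k]=\alpha[k]+\sigma\xi_\alpha[k],\qquad \tilde\upsilon_i[k]=R_z(\theta_i)^{\mathrm T}\Delta p_i[k]+\tau\xi_i[k].$$
All scalar noise components are independent standard Gaussians, and $\sigma,\tau>0$ are known.

### 2.3 Problem formulation

**Definition 1.** A *plan* is a trajectory $\bar p[0],\dots,\bar p[d]$, $d\ge1$, together with an instant $k_0$, such that $\|\Delta\bar p_i[k]\|\le\delta$, all inter-robot distances lie in $(0,L]$, and $\|\bar x_2[k_0]\|=D$.

For $0<\eta\le1/2$, an *$\eta$-execution* of the plan is a trajectory $p$ satisfying
$$\|\Delta p_i-\Delta\bar p_i\|\le\eta\delta,\qquad \|(p_j-p_i)-(\bar p_j-\bar p_i)\|\le\eta\|\bar p_j-\bar p_i\|$$
at all instants, for all robots $i$ and all edges $ij$ of $\mathcal G$.

The estimator knows the plan and all measurements. The execution and the yaws are unknown deterministic parameters. Our objective is to determine
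$$\mathcal R^*=\inf_{\text{plan}}\ \inf_{\hat x_2}\ \sup_{p,\theta}\ \mathbb E\|\hat x_2-x_2[k_0]\|^2 .$$

**Assumption 3.** $\tau/D\le\sigma\le\tau/\delta\le1$.

Thus an angle error is no larger than the relative error of one full step, while the lateral error it causes at distance $D$ is at least $\tau$. In particular $\tau\le\delta\le D$. We put
$$\Lambda=\frac{\tau}{\sigma\delta}\in[1,D/\delta].$$

## 3. Accuracy limits of relative localization

### 3.1 The ladder exponent

**Definition 2.** A *ladder* is a sequence of distinct vertices $v_0=2,v_1,\dots,v_q$ of $\mathcal H$, $q\ge0$, with indices $\pi(j)<j$ such that $v_j$ is adjacent to $v_{\pi(j)}$ for $1\le j\le q$. Given $b_0\ge0$, its *levels* are
$$b_j=b_{j-1}+\max\{b_{\pi(j)},\ 2b_{j-1}-1\}. \tag{1}$$
The *ladder exponent* $\gamma$ is the least $b_0$ for which some ladder has $b_q\ge1$.

For each ladder, $b_q$ is a continuous, strictly increasing, piecewise affine function of $b_0$ with integer coefficients. It vanishes at $0$ and is at least $1$ at $1$. Hence $\gamma\in(0,1]$ is rational, and
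$$b_0=\gamma\quad\Longrightarrow\quad b_q\le1\ \text{ for every ladder.} \tag{2}$$

For a parameter $\beta\in(0,1]$, define a relative variance, a length and a duration by
$$\varepsilon_\beta=\frac{\sigma\tau}{D}\Lambda^\beta,\qquad \ell(b)=D\Lambda^{b-\beta},\qquad T(b)=\frac{\sigma D}{\tau}\Lambda^{2b-\beta}.$$
Direct substitution gives
$$\tau^2T(b)=\varepsilon_\beta\,\ell(b)^2,\qquad \sigma^2\Lambda^{2b}=\varepsilon_\beta T(b),\qquad \delta T(b)=\ell(2b-1). \tag{3}$$
By Assumption 3, $\varepsilon_\beta\le1$. For $\beta\le b\le1$ we also have $T(b)\ge1$ and $\delta T(b)\le\ell(b)$.

The three identities explain (1). Odometry preserves a range $\ell(b)$ to relative variance $\varepsilon_\beta$ for $T(b)$ steps. In that time, a triangle with side ratio $\Lambda^b$ can be measured equally well. In the same time, any robot can travel a distance $\ell(2b-1)$, so it can serve at that range even if it ends closer to robot 1.

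### 3.2 A lower bound for all plans

Define
$$\varepsilon=\max\left\{\frac{\sigma\tau}{D}\Lambda^\gamma,\ \frac{\tau^2}{\delta L},\ \frac{\tau^2}{\delta^2d}\right\}. \tag{4}$$

**Theorem 1.** *Under Assumptions 1–3, for every plan, every $\eta\in(0,1/2]$ and every estimator, some $\eta$-execution satisfies*
$$\mathbb E\|\hat x_2-x_2[k_0]\|^2\ge c\,\eta^2D^2\varepsilon .$$
*This holds even if the yaws are known.*

The proof is given in Appendix I.

**Remark 1.** Liang et al. (2026, Section 4.2) invoke the consistency of total least squares to argue that their estimate converges as the number of instants grows. Under Assumptions 1–3, no estimator of the relative positions converges in mean square uniformly over executions, since the first term of (4) is independent of $d$. The second term shows that a team of diameter $O(D)$ has error at least of order $\tau^2D/\delta$. The third gives order $\tau^2D^2/\delta^2$ for any algorithm using only three consecutive instants.

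### 3.3 Dependence on the topology

For a ladder, let $\chi_0=1$ and $\chi_j=\chi_{j-1}+\chi_{\pi(j)}$. This is an addition chain in Brauer's sense. Let $\chi$ be the largest final value over all ladders.

**Proposition 1.**

*a) One has $\gamma\ge2^{-(n-2)}$, with equality if and only if $\mathcal H$ has a Hamiltonian path starting at robot 2.*

*b) One has $1/(2\chi)\le\gamma\le1/\chi$.*

*c) Let $n\ge4$. The union of the tetrahedra $\{1,i,i+1,i+2\}$, $2\le i\le n-2$, has $\gamma=2^{-(n-2)}$. The union of the tetrahedra $\{1,2,3,i\}$, $4\le i\le n$, has $\chi=\lfloor(n-1)^2/2\rfloor$, and hence $\gamma=\Theta(n^{-2})$.*

The proof is given in Appendix II. A pair, a triangle and a tetrahedron have $\gamma=1$, $1/2$ and $1/4$. Both topologies in c) are tetrahedrally angle rigid and have $3n-6$ links.

The second entry of the maximum in (1) can matter. If $\mathcal H$ is a star with center 2 and three leaves, then $1/\chi=1/4$ but $\gamma=2/9$.

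## 4. Relative localization attaining the limit

Assume $L\ge4D$ and $d\delta\ge8nD$. Choose $\beta\in[\gamma,1]$ such that
$$h:=\ell(1)=\min\{D\Lambda^{1-\gamma},\ L/4,\ d\delta/(8n)\}.$$
Then $\varepsilon_\beta=\tau^2/(\delta h)\le8n\varepsilon$.

Take a ladder attaining $\gamma$ and compute its levels from $b_0=\beta$. Truncate it at the first level that is at least 1, and replace that level by 1. This gives
$$\beta=b_0<\dots<b_q=1,\qquad b_j\le b_{j-1}+\max\{b_{\pi(j)},2b_{j-1}-1\}. \tag{5}$$
Put $\ell_j=\ell(b_j)$, $m_j=\lceil T(b_j)\rceil$ and $M=m_q=\lceil h/\delta\rceil$. Note that $m_j\delta\le2\ell_j$. For $i\ge2$, let $u_i$ be the horizontal unit vector with azimuth $(i/n)\cdot45^\circ$.

### 4.1 The maneuver

All moves are straight and at constant velocity.

**Survey.** The team visits four stations, at which $\bar x_i=h(u_i+z_\nu)$ with
$$z_1=z_2=e_2+e_3,\qquad z_3=e_3,\qquad z_4=0.$$
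It hovers for $M$ steps at each station, and each transition takes $M$ steps. In the first transition, all robots move by $he_2$. In the second and third, only robot 1 moves, by $he_2$ and $he_3$ respectively. Let $K_\nu$ be the last $M$ instants at station $\nu$, and let $t_q$ be the end of the survey.

**Descent.** Robot 1 and the robots outside the ladder now stay fixed. Stages $j=q,\dots,1$ follow. In stage $j$, the ladder robots move in $m_j$ steps to
$$\bar x_{v_i}=\ell\big(\max\{b_i,\,2b_{j-1}-1\}\big)\,u_{v_i},\qquad 0\le i\le q, \tag{6}$$
and then hover for $m_{j-1}$ steps. Let $I_j$ be the last $m_{j-1}$ instants of the stage, and let $t_{j-1}$ be its end. During $I_j$, robots $v_{j-1}$ and $v_j$ have planned ranges $\ell_{j-1}$ and $\ell_j$.

This is a valid plan. A robot that moves in stage $j$ moves inward from range $\ell(2b_j-1)\le m_j\delta$, so the speed limit holds. All distances are at most $4h\le L$, and the duration is at most $(7+2q)M\le8nh/\delta\le d$. We prepend hovering so that $k_0=t_0=d$. Robot 2 ends at range $\ell_0=D$.

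### 4.2 Scale transfer

For an edge $ww'$ of $\mathcal H$, the law of sines gives
$$\|x_w\|\sin\alpha_{1ww'}=\|x_{w'}\|\sin\alpha_{1w'w}.$$
This is a scalar form of the angle-induced equations used by Liang et al. (2026).

In stage $j$, let $v_{j-1}=w_0,\dots,w_r=v_j$ be the path in the tree with edges $v_iv_{\pi(i)}$, $1\le i\le j$. Multiplying along it yields
$$P_k\|x_{v_{j-1}}[k]\|=Q_k\|x_{v_j}[k]\|, \tag{7}$$
where
$$P_k=\prod_{s=1}^r\sin\alpha_{1w_{s-1}w_s}[k],\qquad Q_k=\prod_{s=1}^r\sin\alpha_{1w_sw_{s-1}}[k].$$
Let $\bar P,\bar Q$ be the planned values on $I_j$, and let $\tilde P_k,\tilde Q_k$ be the products formed from measured angles. Set
$$A_k=e^{r\sigma^2/2}\tilde P_k/\bar P,\qquad B_k=e^{r\sigma^2/2}\tilde Q_k/\bar Q .$$
The exponential is the standard correction for $\mathbb E\sin\tilde\alpha=e^{-\sigma^2/2}\sin\alpha$.

### 4.3 The estimator

For $s\le t$, define the dead-reckoned relative displacement
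$$o_i(s,t;\theta)=\sum_{k=s}^{t-1}\big(R_z(\theta)\tilde\upsilon_i[k]-\tilde\upsilon_1[k]\big),\qquad o_i(t,s;\theta)=-o_i(s,t;\theta).$$

**Algorithm 1 (Robot 1's ladder localization algorithm).**

1. For each $i\ge2$, sum $\tilde\upsilon_i$ over the first transition. Choose $\vartheta_i$ so that $R_z(\vartheta_i)$ turns the horizontal part of this sum into direction $e_2$.

2. For each $i\ge2$, put $Y_k=y+o_i(t_q,k;\theta)/h$ and
$$\Phi_\nu(y,\theta)=\big\langle\angle(Y_k,e_3)-\tilde\alpha_{i1Z}[k]\big\rangle_{K_\nu},\qquad \nu=1,\dots,4.$$
Minimize $\|\Phi\|$ over the closed ball of radius $6\eta$ about $(u_i,\vartheta_i)$, obtaining $(\hat y_i,\hat\theta_i)$. Set $\hat x_{v_q}=h\hat y_{v_q}$.

3. For $j=q,\dots,1$, write $v=v_{j-1}$ and $v'=v_j$. Put
$$U_k=U+\frac{o_v(t_{j-1},k;\hat\theta_v)}{\ell_{j-1}},\qquad V_k=\frac{\hat x_{v'}+o_{v'}(t_j,k;\hat\theta_{v'})}{\ell_j},$$
$$\Psi(U)=\left\langle\begin{pmatrix}\angle(U_k,e_3)-\tilde\alpha_{v1Z}[k]\\ \angle(U_k,V_k)-\tilde\alpha_{v1v'}[k]\\ A_k\|U_k\|-B_k\|V_k\|\end{pmatrix}\right\rangle_{I_j}.$$
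Minimize $\|\Psi\|$ over the closed ball of radius $\eta$ about $u_v$, obtaining $\hat U$. Set $\hat x_v=\ell_{j-1}\hat U$.

4. Return $\hat x_2$. If any step is undefined, return $Du_2$. Ties are broken lexicographically.

**Theorem 2.** *There is $\eta_n>0$, depending only on $n$, with the following property. Suppose Assumptions 1–3 hold, $L\ge4D$, $d\delta\ge8nD$ and $0<\eta\le\eta_n$. Then Algorithm 1, run with tolerance $\eta_n$, satisfies*
$$\mathbb E\|\hat x_2-x_2[d]\|^2\le CD^2\varepsilon$$
*for all yaws and all $\eta$-executions of the above plan. Consequently,*
$$c\,\eta^2D^2\varepsilon\le\mathcal R^*\le CD^2\varepsilon .$$

The proof is given in Appendix III.

**Remark 2.** Take four mutually sensing robots with $\tau=\delta$ and $\sigma=\delta/D$, and allow enough time. If $L=4D$, the optimal root mean square error has order $\delta(D/\delta)^{1/2}$. With enough space it has order $\delta(D/\delta)^{1/8}$. Thus spreading out the team gains an unbounded factor over every estimator for a compact formation.

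## 5. Extensions

### 5.1 The case of using bearing measurements

Theorem 1 remains true if each robot also observes the unit bearings to its neighbors in a common frame, with independent $\mathcal N(0,\sigma^2I_3)$ noise. Appendix I includes this case. The lower bound therefore also covers signed or projected angles computed from such bearings. In the regime of Theorem 2, a common heading reference improves the optimal error by at most a constant factor.

### 5.2 The case of less accurate angles

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $\tau\le\delta\le D$, $\sigma\ge\tau/\delta$, $L\ge4D$, $d\delta\ge8nD$ and $\eta\le1/4$. Then*
$$c\,\eta^2\tau^2D/\delta\le\mathcal R^*\le C\tau^2D/\delta ,$$
*and the upper bound is attained without angle measurements.*

The proof is given in Appendix IV. Its plan has robots 1 and 2 fly side by side at close range, which Definition 1 permits.

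## 6. Conclusion

For planned maneuvers under Assumptions 1–3, we have determined the optimal order of the relative localization error in terms of the noise, speed, distance, workspace, duration and sensing graph. With a suitable graph, each additional robot replaces the factor $\Lambda^\gamma$ by its square root, and no plan or estimator improves this exponent. The constants depend on $n$ and have not been optimized. The upper bound concerns one instant and uses the plan as a coarse initial value. Plans revised online and the regime $\sigma<\tau/D$ are not treated.

## Appendix I: Proof of Theorem 1

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Fix the yaws. Suppose two executions have targets at distance $aD$, and their observation laws have Kullback–Leibler divergence $\mathrm{KL}\le1/2$. By Pinsker's inequality, their densities satisfy $\int\min(f_0,f_1)\ge1/2$. The two squared errors of any estimate sum to at least $a^2D^2/2$. Hence one of the two mean square errors is at least
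$$a^2D^2/8. \tag{8}$$
One execution will be $\bar p$ itself. By Assumption 2, $\mathrm{KL}$ is the sum over measurements of the squared change in the mean divided by twice the variance. We treat the three terms of (4) in turn.

**The graph term.** Take $\beta=b_0=\gamma$ and put $r_i=\|\bar x_i[k_0]\|$. Choose a longest ladder satisfying
$$r_{v_i}\le10^i\ell(b_i),\qquad 0\le i\le q.$$
Such ladders exist because $r_2=D=\ell(b_0)$. Let $S$ be its vertex set and let $b=b_q$. By (2), $\gamma\le b\le1$. Put
$$\lambda_i=\ell(\max\{b_i,2b-1\})\le\ell(b).$$
If $v_iu$ is an edge of $\mathcal H$ with $u\notin S$, then
$$r_u>10^{q+1}\Lambda^b\lambda_i. \tag{9}$$
Otherwise $u$ could be appended with $\pi(q+1)=i$, since then $\ell(b_{q+1})=\Lambda^b\lambda_i$.

Let $m=\lceil T(b)\rceil\le2T(b)$. For $|k-k_0|\le m$, each planned distance differs from its value at $k_0$ by at most $2m\delta\le4\ell(2b-1)\le4\lambda_i$. Therefore, for these $k$, all $i\le q$ and all edges in (9),
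$$\|\bar x_{v_i}[k]\|\le5\cdot10^q\lambda_i,\qquad \|\bar p_u[k]-\bar p_{v_i}[k]\|\ge5\cdot10^q\Lambda^b\lambda_i. \tag{10}$$

We now dilate $S$ about robot 1 for a short time. For $0<a\le\eta$, let
$$a_k=a\max\{0,\,1-|k-k_0|/m\},\qquad p_i[k]=\begin{cases}\bar p_i[k]+a_k\bar x_i[k],&i\in S,\\ \bar p_i[k],&i\notin S.\end{cases} \tag{11}$$

Edge vectors within $S\cup\{1\}$ are multiplied by $1+a_k$, and those with no end in $S$ are unchanged. By (10), every other edge vector changes by a relative amount at most $a\Lambda^{-b}$. So the edge condition of Definition 1 holds. Each bearing turns by at most $\arcsin(a\Lambda^{-b})\le2a\Lambda^{-b}$. Hence each angle or unit bearing changes by at most $4a\Lambda^{-b}$. There are at most $n^3$ of these per instant, and at most $2m$ instants are affected.

For $i\in S$, the step $\Delta p_i[k]$ changes by
$$(a_{k+1}-a_k)\bar x_i[k+1]+a_k\Delta\bar x_i[k].$$
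This is nonzero for at most $2m$ steps. By (3), (10) and $m\delta\le2\ell(b)$, its norm is at most
$$\frac am(5\cdot10^q+4)\ell(b)\le\frac{10^na\tau}{\sqrt{m\varepsilon_\gamma}}. \tag{12}$$
Using (3) again,
$$\mathrm{KL}\le\frac{n10^{2n}a^2}{\varepsilon_\gamma}+\frac{16n^3ma^2}{\sigma^2\Lambda^{2b}}\le(n10^{2n}+32n^3)\frac{a^2}{\varepsilon_\gamma}.$$
Choose $a^2=\eta^2\varepsilon_\gamma/(n10^{2n}+32n^3)$. Then $a\le\eta$, and (12) is at most $\eta\tau\le\eta\delta$, so $p$ is an $\eta$-execution. Also $\mathrm{KL}\le\eta^2\le1/2$. Now (8) gives the first term.

**The workspace term.** Use (11) with $S=\{2,\dots,n\}$ and $m=\lceil L/\delta\rceil\le2L/\delta$. No angle or bearing changes. Each step changes by at most $aL/m+2a\delta\le3a\delta$, so $\mathrm{KL}\le18na^2\delta L/\tau^2$. The choice $a=\eta\tau/\sqrt{18n\delta L}\le\eta/3$ gives an $\eta$-execution with $\mathrm{KL}\le\eta^2$. Apply (8).

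**The duration term.** Take $p=(1+a)\bar p$ with $a=\eta\tau/(\delta\sqrt{nd})\le\eta$. This is an $\eta$-execution with unchanged angles and bearings, and $\mathrm{KL}\le nda^2\delta^2/(2\tau^2)\le1/2$. Apply (8). ∎

## Appendix II: Proof of Proposition 1

a) Take a ladder with $b_0=\gamma$ and $b_q=1$. Its levels increase strictly, so $2b_{j-1}-1<b_{j-1}$ for $1\le j\le q$. Thus $b_j\le2b_{j-1}$, with equality exactly when $\pi(j)=j-1$. It follows that $1\le2^q\gamma\le2^{n-2}\gamma$, and equality throughout forces a Hamiltonian path. Conversely, such a path with $b_0=2^{-(n-2)}$ has final level 1.

b) Induction gives $b_j\ge\chi_jb_0$, so $\gamma\le1/\chi$. If $b_0\le1/(2\chi)$, induction gives $b_j=\chi_jb_0\le1/2$ on every ladder, because $2b_{j-1}-1\le0$ at each step. Hence $\gamma\ge1/(2\chi)$.

c) In the first topology, $2,3,\dots,n$ is a Hamiltonian path of $\mathcal H$.

In the second, each vertex $i\ge4$ is adjacent in $\mathcal H$ only to 2 and 3. A ladder avoiding 3 ends with value at most $n-2$. Suppose instead that $v_{s+1}=3$, where $0\le s\le n-3$. Then $\chi_s=s+1$ and $\chi_{s+1}\le2(s+1)$. Each of the at most $n-3-s$ later vertices adds at most $\chi_{s+1}$. Therefore
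$$\chi_q\le2(s+1)(n-2-s).$$
Equality is attained by taking $\pi(s+1)=s$ and attaching all remaining vertices to 3. The maximum over $s$ is $\lfloor(n-1)^2/2\rfloor$. ∎

## Appendix III: Proof of Theorem 2

We use the following standard inversion estimate.

**Lemma 1.** *Let $F$ be continuously differentiable on a closed ball. Suppose its Jacobian is everywhere within $1/(2\|J^{-1}\|)$ of an invertible matrix $J$. If $\hat z$ minimizes $\|F\|$ on the ball, then $\|\hat z-z\|\le4\|J^{-1}\|\,\|F(z)\|$ for every $z$ in the ball.*

*Proof.* Integration along the segment gives $\|F(\hat z)-F(z)\|\ge\|\hat z-z\|/(2\|J^{-1}\|)$. The left side is at most $2\|F(z)\|$. ∎

It suffices to treat $\eta=\eta_n$, since smaller tolerances admit fewer executions. The constants below are independent of $\eta$. We impose finitely many conditions of the form $C\eta\le1$, and these define $\eta_n$. Fix an execution and the yaws.

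**Step 1: The products of sines.** Consider stage $j$. For $1\le i\le j$, (5) and $b_{i-1}\le b_{j-1}$ give
$$0\le\max\{b_i,2b_{j-1}-1\}-\max\{b_{\pi(i)},2b_{j-1}-1\}\le b_{j-1}.$$
By (6), the planned ranges at the two ends of each tree edge $ww'$ differ by a factor of at most $\Lambda^{b_{j-1}}$. Moreover,
$$\sin\alpha_{1ww'}=\frac{\|x_{w'}\|\sin\alpha_{w1w'}}{\|x_w-x_{w'}\|},$$
and the planned angle $\alpha_{w1w'}$ lies between $45^\circ/n$ and $45^\circ$. Hence, on $I_j$, each sine in (7) is at least $c\Lambda^{-b_{j-1}}$ and within a factor $1\pm C\eta$ of its planned value.

Each $e^{\sigma^2/2}\sin\tilde\alpha$ is unbiased for $\sin\alpha$. Its variance is at most $C\sigma^2$, since sine is 1-Lipschitz and $\sigma\le1$. Its relative variance is therefore at most $C\sigma^2\Lambda^{2b_{j-1}}$, which is at most $C$ because $\sigma\Lambda=\tau/\delta\le1$. Each product has at most $n$ independent factors. Consequently,
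$$\mathbb EA_k=P_k/\bar P,\qquad \mathbb EB_k=Q_k/\bar Q,\qquad \operatorname{Var}A_k+\operatorname{Var}B_k\le C\sigma^2\Lambda^{2b_{j-1}}\le C, \tag{13}$$
and both means are within $C\eta$ of 1.

Put $U_k^*=x_{v_{j-1}}[k]/\ell_{j-1}$ and $V_k^*=x_{v_j}[k]/\ell_j$. Since $\bar P\ell_{j-1}=\bar Q\ell_j$, (7) shows that
$$Z_k=A_k\|U_k^*\|-B_k\|V_k^*\|$$
has mean zero.

**Step 2: One variable controlling all noise.** For an interval $I$ of instants, let
$$W(I)=\max_i\ \max_{s\le t\text{ in }I}\ \Big\|\tau\sum_{k=s}^{t-1}\xi_i[k]\Big\|.$$
Doob's $L^2$ inequality gives $\mathbb EW(I)^2\le C\tau^2|I|$. Let $N$ be the sum of the absolute values of the following variables:

- $W(\text{survey})/h$, and for each stage $W([t_j,t_{j-1}])/\ell_j$ and $W(I_j)/\ell_{j-1}$;
- the averages of each angle noise $\sigma\xi_\alpha[k]$ over each $K_\nu$ and each $I_j$;
- for each stage, the centered averages $\langle X_k-\mathbb EX_k\rangle_{I_j}$ with $X_k=A_k,\ |A_k|,\ |B_k|,\ Z_k$.

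Each has second moment at most $C\varepsilon_\beta$. For the first group, this follows from the first identity of (3), since the intervals span at most $7M$, $2m_j$ and $m_{j-1}$ steps. For the other groups, use the second identity, independence over time, (13) and $\operatorname{Var}|X|\le\operatorname{Var}X$. Thus
$$\mathbb EN^2\le C\varepsilon_\beta. \tag{14}$$
True steps have length at most $2\delta$, so for $s,t\in I$,
$$\|o_i(s,t;\theta)-(x_i[t]-x_i[s])\|\le2\delta|t-s|\,|\theta-\theta_i|+2W(I). \tag{15}$$
In Steps 3 and 4 we assume $N\le\eta$.

**Step 3: The survey.** After rotation by $R_z(\theta_i)$, the measured displacement of robot $i$ in the first transition is within $M\eta\delta+Nh\le3\eta h$ of $he_2$. Hence $|\vartheta_i-\theta_i|\le5\eta$ for a suitable representative of $\theta_i$. The true pair $(x_i[t_q]/h,\theta_i)$ therefore lies in the search ball.

On this ball, (15) shows that $Y_k$ is within $C\eta$ of $u_i+z_\nu$ for $k\in K_\nu$. Also, $\partial Y_k/\partial\theta$ is within $C\eta$ of
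$$e_3\times(\bar p_i[k]-\bar p_i[t_q])/h,$$
which equals $e_1$ at station 1 and zero at the other stations. The Jacobian of $\Phi$ is thus within $C\eta$ of
$$J=\begin{pmatrix}g_1^{\mathrm T}&g_1^{\mathrm T}e_1\\ g_2^{\mathrm T}&0\\ g_3^{\mathrm T}&0\\ g_4^{\mathrm T}&0\end{pmatrix},$$
where $g_\nu$ is the gradient of $\angle(\cdot,e_3)$ at $u_i+z_\nu$.

At a nonvertical vector $y$, this gradient is a positive multiple of $(y_1y_3,\ y_2y_3,\ -y_1^2-y_2^2)$. So $g_4$ is vertical and nonzero, while the horizontal parts of $g_3$ and $g_2$ are positive multiples of $u_i$ and $u_i+e_2$. Since $u_i^{\mathrm T}e_1>0$, the vectors $g_2,g_3,g_4$ are independent and $g_1^{\mathrm T}e_1>0$. Hence $J$ is invertible. It depends only on $i$ and $n$.

At the true pair, (15) and the definition of $N$ give $\|\Phi\|\le CN$. Lemma 1 yields
$$|\hat\theta_i-\theta_i|\le CN\quad(i\ge2),\qquad \|\hat x_{v_q}-x_{v_q}[t_q]\|\le CN\ell_q. \tag{16}$$

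**Step 4: The descent.** Suppose that $\|\hat x_{v_j}-x_{v_j}[t_j]\|\le CN\ell_j$, and write $v=v_{j-1}$, $v'=v_j$. The true value $U^*=x_v[t_{j-1}]/\ell_{j-1}$ lies in the search ball. At $U=U^*$, (15), (16) and $m_i\delta\le2\ell_i$ give
$$\|U_k-U_k^*\|+\|V_k-V_k^*\|\le CN,\qquad k\in I_j. \tag{17}$$
By (13) and $N\le\eta$,
$$\langle|A_k|+|B_k|\rangle_{I_j}\le C,\qquad |\langle A_k\rangle_{I_j}-1|\le C\eta. \tag{18}$$
The first two components of $\Psi(U^*)$ differ by at most $CN$ from the negatives of averaged angle noises. By (17) and (18), the third differs by at most $CN$ from $\langle Z_k\rangle_{I_j}$. Hence $\|\Psi(U^*)\|\le CN$.

Throughout the search ball, $U_k$ and $V_k$ are within $C\eta$ of $u_v$ and $u_{v'}$. Together with (18), this shows that the Jacobian of $\Psi$ is within $C\eta$ of the orthogonal matrix with rows
$$-e_3^{\mathrm T},\qquad \pm(e_3\times u_v)^{\mathrm T},\qquad u_v^{\mathrm T}.$$
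Lemma 1 gives $\|\hat x_v-x_v[t_{j-1}]\|\le CN\ell_{j-1}$. After $q\le n-2$ stages,
$$\|\hat x_2-x_2[d]\|\le CND. \tag{19}$$

**Step 5: Conclusion.** The output always lies within $6\eta D$ of $Du_2$, so its error is at most $7\eta D$. Thus (19) also holds when $N>\eta$. Squaring and applying (14) gives
$$\mathbb E\|\hat x_2-x_2[d]\|^2\le CD^2\varepsilon_\beta\le CD^2\varepsilon .$$
The lower bound on $\mathcal R^*$ is Theorem 1. ∎

## Appendix IV: Proof of Proposition 2

The risk is nondecreasing in $\sigma$, because an estimator can add noise to its angles. Theorem 1 with $\sigma=\tau/\delta$, for which $\Lambda=1$, gives the lower bound.

For the upper bound, let $M=\lceil D/\delta\rceil$. Start with $\bar x_2=\tau e_2$, and place the other robots at distinct heights at most $D$ directly above robot 1. All robots move by $De_1$ in $M$ steps. Robot 2 then moves to $\bar x_2=De_2$ in $M$ further steps. Set $k_0=2M\le d$ and hover afterwards.

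On the first leg, the true horizontal displacement of robot 1 has length at least $D-M\eta\delta\ge D/2$. That of robot 2 differs from it by at most $2\eta\tau$. Perturbing a planar vector $y$ by $w$ changes its direction by at most $4\|w\|/\|y\|$. Aligning the two measured horizontal displacements therefore gives $\hat\theta_2$ with
$$\mathbb E|\hat\theta_2-\theta_2|^2\le CM\tau^2/D^2 .$$
By (15), the estimate $\tau e_2+o_2(M,2M;\hat\theta_2)$ has mean square error at most $CM\tau^2\le C\tau^2D/\delta$. ∎
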